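# RELAXED OUTER PROJECTIONS WITH ARBITRARY SEPARATING HYPERPLANES: HELLY-TYPE CRITERIA FOR SMOOTH CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.**

The method of Flåm and Zowe averages relaxed projections onto hyperplanes which separate the iterate from given convex sets in $\mathbb R^n$. We ask for which consistent problems the iterates converge *however these hyperplanes are chosen*, the relaxation parameters being bounded away from 2. For smooth sets with interior points we characterize the problems on which every run has finite length. On those problems the cost of an approximation is inversely proportional to its quality, rather than to the square of it. If the sets are also strictly convex, then all runs have finite length exactly when every $n$ of the sets share an interior point, and all runs converge (not necessarily to a solution) exactly when every $n-1$ of them do. In that case we also find all cluster sets of divergent runs. Examples show that these counting criteria fail for sets with corners and for cylinders.

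*Key words:* Outer Projections, Convex Feasibility Problem, Slater Condition, Finite Length, Fejér Monotone Sequences.

## 1. Introduction.

Given closed convex sets $C_1,\dots,C_m\subset\mathbb R^n$, the *convex feasibility problem* reads

(CF): Find a point of $C:=\bigcap_{i=1}^m C_i$.

We assume throughout that $C\ne\emptyset$. Often $C_i=\{x: f_i(x)\le y_i\}$, where $y_i$ is a measurement. Exact measurements place the unknown point on the boundary of every set, and then $C$ may well have empty interior although no $C_i$ has. Think of locating a point from its distances to $m$ stations: the $C_i$ are balls whose boundaries pass through that point.

Building on Aharoni, Berman and Censor [1], Flåm and Zowe [8] solve (CF) by the iteration

$$x^{k+1}=x^k+\sum_{i=1}^m\lambda_{ik}\alpha_{ik}(P_{H_{ik}}x^k-x^k).\tag{1.1}$$

The $\lambda_{ik}$ are weights, the $\alpha_{ik}$ are relaxation parameters, and $P_{H_{ik}}$ is the projection onto a hyperplane separating $x^k$ from $C_i$. Sets that contain $x^k$ contribute nothing. Their theorems require the *quality*

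$$\beta_{ik}:=d(x^k,H_{ik})/d(x^k,C_i)$$

to stay away from zero. Related results tie the hyperplanes to the sets in other ways: through exact projections in Aharoni and Censor [2], a focusing condition in Bauschke and Borwein [3], and continuous cutters in Censor, Reem and Zaknoon [7].

Without such a tie, what remains is Fejér monotonicity: the distance from $x^k$ to each point of $C$ is nonincreasing. If $\operatorname{int}C\neq\emptyset$ (the Slater condition), this alone gives *finite length*,

$$\sum_k\|x^{k+1}-x^k\|<\infty,\tag{1.2}$$

by a theorem of Raik [13]; see [4, Prop. 5.10]. Bauschke, Dao and Moursi [5] obtain convergence when $\dim C=n-1$ and the steps tend to zero. They also show that Fejér monotonicity does not suffice in codimension two. For *exact* relaxed projections in arbitrary order, (1.2) was proved by Güntürk and Thao [10] for subspaces. Bauschke and Tung [6] treat polyhedral cones, and show that (1.2) can fail for a line and a convex set in the plane.

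This suggests a question. *For which problems* (CF) *does* (1.1) *converge, or have finite length, for every choice of the separating hyperplanes?*

The answer depends on the individual sets, and not merely on $C$. For smooth, strictly convex sets with interior points, and $n\ge2$, it is as follows.

| All runs | if and only if |
|---|---|
| converge, even when reflections are admitted | every $n+1$ or fewer sets share an interior point |
| have finite length | every $n$ or fewer sets share an interior point |
| converge | every $n-1$ or fewer sets share an interior point |

By Helly's theorem the first line is the Slater condition, and that line is classical [12], [13]. The other two, in which the relaxation parameters stay away from 2, appear to be new. Thus (1.1) cannot diverge on two tangent discs in the plane, but it can on two externally tangent balls in space. On $n+1$ balls through a point interior to the simplex of their centres it always has finite length, although $C$ is a single point.

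Convergence does not by itself make the limit feasible, since very shallow cuts may stall. In the case of finite length we show that the limit is feasible as soon as $\sum_k\lambda_{ik}\alpha_{ik}\beta_{ik}=\infty$ for each $i$.

Section 2 fixes notation and assumptions. Section 3 characterizes finite length for all smooth sets, strictly convex or not, and derives a rate. Section 4 deals with convergence and cluster sets. Section 5 gives two counterexamples, and Section 6 contains some remarks.

## 2. The algorithm and the critical subfamilies.

Let $\sigma_i(u):=\sup\{\langle u,z\rangle: z\in C_i\}$. A *cut* of $C_i$ at $x$ is a pair $(u,t)$ with $\|u\|=1$ such that either $t=0$, or

$$t>0\quad\text{and}\quad\sigma_i(u)\le\langle u,x\rangle-t.\tag{2.1}$$

We call $t$ its *depth*. A *run* is a sequence, with $x^0$ arbitrary, such that

$$x^{k+1}=x^k-\sum_{i=1}^m s_{ik}u_{ik},\qquad s_{ik}:=\lambda_{ik}\alpha_{ik}t_{ik},\tag{2.2}$$

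where $(u_{ik},t_{ik})$ is a cut of $C_i$ at $x^k$, of positive depth whenever $x^k\notin C_i$. This is (1.1). We have $t_{ik}=\beta_{ik}d(x^k,C_i)$, with the convention $\beta_{ik}:=1$ for $x^k\in C_i$. Nothing is assumed about the qualities.

ASSUMPTION (On weights and relaxation). Weights $\lambda_{ik}\ge0$ with $\sum_i\lambda_{ik}=1$, and parameters $\alpha_{ik}$, are fixed so that for some $a\in(0,1]$

$$0\le\alpha_{ik}\le2-a,\tag{2.3}$$

$$\sum_k\lambda_{ik}\alpha_{ik}=\infty\quad\text{for }i=1,\dots,m.\tag{2.4}$$

The results hold for each such choice, for instance for cyclic control or equal weights with $\alpha_{ik}=1$. Condition (2.4) is used only to construct badly behaved runs.

ASSUMPTION (On smoothness). Each $C_i$ has interior points, and there is a point of $C$ through which no $C_i$ has more than one supporting hyperplane. We take this point as the origin.

This holds if $C_i=\{x:f_i(x)\le y_i\}$ with $f_i$ convex and differentiable, and $\inf f_i<y_i$. Both assumptions are in force in Sections 2–4.

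Call $i$ *active* if $0$ is a boundary point of $C_i$, and then let $\nu_i$ be the outer unit normal there. Since $\sigma_i\ge0$ is lower semicontinuous, unit vectors $u_q$ satisfy

$$\sigma_i(u_q)\to0\quad\Longrightarrow\quad i\text{ is active and }u_q\to\nu_i.\tag{2.5}$$

For $J\subset\{1,\dots,m\}$ put $C_J:=\bigcap_{i\in J}C_i$, with $C_\emptyset=\mathbb R^n$. We call $J$ *critical* if it is minimal with the property $\operatorname{int}C_J=\emptyset$. A critical $J$ is *straight* if $C_J$ is an affine subspace of dimension $n+1-|J|$, and *bent* otherwise. The Slater condition says that there are no critical sets.

LEMMA 1. (a) *$J$ is critical if and only if it is a minimal set of active indices whose normals are positively dependent. These normals then satisfy, up to a factor, just one linear relation $\sum_{i\in J}\mu_i\nu_i=0$, with all $\mu_i>0$. The subspace*

$$L_J:=\{z:\langle\nu_i,z\rangle\le0,\ i\in J\}=\{z:\langle\nu_i,z\rangle=0,\ i\in J\}$$

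*contains $C_J$ and has dimension $n+1-|J|$. Thus $J$ is straight if and only if $C_J=L_J$.*

(b) *Let $I^*$ be the union of the critical subsets of an index set $I$, and let $M:=\{z:\langle\nu_i,z\rangle=0,\ i\in I^*\}$. Then some point of $M$ is interior to all $C_i$, $i\in I\setminus I^*$.*

PROOF. Let $i$ be active. Interior points $z$ of $C_i$ satisfy $\langle\nu_i,z\rangle<0$. Conversely, if $\langle\nu_i,z\rangle<0$, then $\theta z\in\operatorname{int}C_i$ for small $\theta>0$. Otherwise the ray through $z$ could be separated from $C_i$, giving a second supporting hyperplane at $0$. Gordan's theorem now shows that $\operatorname{int}C_J=\emptyset$ exactly when the normals of the active members of $J$ are positively dependent. If $J$ is minimal, a second independent relation could be used to cancel a coefficient while keeping the others nonnegative. This proves (a).

If (b) fails, apply Gordan's theorem in $M$. Some nontrivial nonnegative combination of the active normals from $I\setminus I^*$ then lies in $M^\perp=\operatorname{span}\{\nu_i:i\in I^*\}$. The normals from $I^*$ satisfy a relation with all coefficients positive. Adding a large multiple of it, we get a nonnegative relation whose support is not contained in $I^*$. But every nonnegative relation is a sum of nonnegative relations of minimal support, and these supports are critical. This is a contradiction. ∎

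In particular, a critical set consisting of halfspaces is straight.

## 3. Finite length.

THEOREM 1. (*Finite length*). *The following are equivalent.*

(a) *Every critical set is straight.*

(b) *For every $R>0$ there is a $K$, depending only on $R$, $a$ and the sets, such that all runs with $\|x^0\|\le R$ satisfy*

$$\sum_k\sum_i s_{ik}\le K\,d(x^0,C).$$

(c) *Every run has finite length.*

(d) *Every run converges, and its limit belongs to each $C_i$ for which $\sum_k\lambda_{ik}\alpha_{ik}\beta_{ik}=\infty$.*

We prepare the proof with four lemmas. The first three lead to (b) by induction on the number of sets, a familiar strategy for products in arbitrary order; compare [10]. To make the induction work we allow perturbations.

An *$I$-path* is a finite sequence $x^0,\dots,x^N$ with

$$x^{k+1}=x^k-\sum_{i\in I}s_{ik}u_{ik}+g^k,\qquad s_{ik}=\lambda_{ik}\alpha_{ik}t_{ik}.$$

Here $(u_{ik},t_{ik})$ is any cut of $C_i$ at $x^k$, the $\lambda_{ik}\ge0$ are any weights with $\sum_{i\in I}\lambda_{ik}\le1$, and (2.3) holds. Its *work* $w$ and its *perturbation* $\pi$ are defined by

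$$w_i:=\sum_k s_{ik},\qquad w:=\sum_{i\in I}w_i,\qquad\pi:=\sum_k\|g^k\|.$$

Any terms $s_{ik}u_{ik}$ may be moved into the $g^k$. This increases $\pi$ by at most their work.

LEMMA 2. *For an $I$-path and $z\in C_I$ put $D:=\|x^0-z\|+\pi$. Then $\|x^k-z\|\le D$ for all $k$, and*

$$a\sum_k\sum_{i\in I}s_{ik}\langle u_{ik},x^k-z\rangle\le D^2-\|x^N-z\|^2.\tag{3.1}$$

*If $s_{ik}>0$ and $C_i$ contains the closed ball $B(z,r)$, $r\ge0$, then $\langle u_{ik},x^k-z\rangle\ge t_{ik}+r$.*

PROOF. The last assertion follows from (2.1). The point $y:=x^{k+1}-g^k$ is a convex combination of $x^k$ and the points $x^k-\alpha_{ik}t_{ik}u_{ik}$. Hence

$$\|x^k-z\|^2-\|y-z\|^2\ge\sum_i s_{ik}\bigl(2\langle u_{ik},x^k-z\rangle-\alpha_{ik}t_{ik}\bigr)\ge a\sum_i s_{ik}\langle u_{ik},x^k-z\rangle\ge0.$$

Put $\pi_k:=\sum_{j\ge k}\|g^j\|$ and $D_k:=\|x^k-z\|+\pi_k$. Since $D_{k+1}\le\|y-z\|+\pi_k$, we have $D_k^2-D_{k+1}^2\ge\|x^k-z\|^2-\|y-z\|^2$. Sum over $k$. ∎

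Smoothness enters through the next lemma: with bounded work, a path cannot move without approaching the origin. Write

$$I(p):=\{i\text{ active}:\langle\nu_i,p\rangle=0\}.$$

LEMMA 3. *Consider a sequence of $I$-paths, its index being suppressed, such that $0<\rho:=\|x^0\|\le R$ and*

$$x^0/\rho\to p,\qquad w=O(\rho),\qquad\pi=o(\rho),\qquad\|x^N\|\ge\rho-o(\rho).$$

*Then $\max_k\|x^k-x^0\|=o(\rho)$, and $w_i=o(\rho)$ for every $i\in I\setminus I(p)$.*

PROOF. By (3.1) with $z=0$ there are positive numbers $\eta\to0$ such that

$$\sum_{k,i}s_{ik}\langle u_{ik},x^k\rangle\le\eta^2\rho^2.$$

A positive $s_{ik}$ is at most $2\langle u_{ik},x^k\rangle$, so $\max s_{ik}=o(\rho)$.

The terms with $\langle u_{ik},x^k\rangle>\eta\rho$ have total work at most $\eta\rho$. Move them into the perturbation. Each remaining nonzero term has $\sigma_i(u_{ik})\le\eta R$. By (2.5), eventually only active indices occur in these terms, and uniformly over them

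$$\|u_{ik}-\nu_i\|=o(1),\qquad\langle\nu_i,x^k\rangle=o(\rho).\tag{3.2}$$

As $w=O(\rho)$, we may replace $u_{ik}$ by $\nu_i$ in the recursion and still have $\pi=o(\rho)$.

Give step $k$ the duration $(\sum_is_{ik}+\|g^k\|)/\rho$. Interpolate linearly both the points $x^k/\rho$ and the sums $\sum_{j<k}s_{ij}/\rho$, and extend the interpolants as constants to a common interval $[0,T]$. They are 1-Lipschitz. Every subsequence therefore has a further subsequence along which they converge uniformly to Lipschitz functions $\xi$ and $\omega_i$, with

$$\xi(\tau)=p-\sum_i\omega_i(\tau)\nu_i,\qquad\omega_i(0)=0.$$

The scaled steps tend to zero uniformly, so (3.2) shows that $\omega_i$ is locally constant wherever $\langle\nu_i,\xi\rangle\ne0$. At almost every point where $\langle\nu_i,\xi\rangle=0$ we have $\langle\nu_i,\xi'\rangle=0$. Consequently

$$\|\xi'\|^2=-\sum_i\omega_i'\langle\nu_i,\xi'\rangle=0\quad\text{almost everywhere}.$$

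Thus $\xi\equiv p$, and then $\omega_i\equiv0$ unless $\langle\nu_i,p\rangle=0$. Both assertions follow. ∎

LEMMA 4. *Suppose all critical subsets of $I$ are straight. For every $R>0$ there is a $K$ such that each $I$-path with $\|x^0\|+\pi\le R$ satisfies*

$$w\le K\bigl(d(x^0,C_I)+\pi\bigr).$$

PROOF. We use induction on $|I|$, the empty set being trivial. Take $I^*$ and $M$ from Lemma 1(b). By straightness, $M=C_{I^*}$.

*Case 1: $I^*\ne I$.* Here the interior point argument of [9], [13] applies. Choose $z\in M$ and $r>0$ with $B(z,r)\subset C_i$ for all $i\in I\setminus I^*$. Put $\delta:=d(x^0,C_I)+\pi\le R$. If $\delta=0$, then $w=0$. Otherwise let

$$y:=P_{C_I}x^0,\qquad z':=y+(\delta/R)(z-y).$$

Then $\|y\|\le R$, $z'\in C_I$, and $B(z',r\delta/R)\subset C_i$ for $i\in I\setminus I^*$. Also $\|x^0-z'\|+\pi\le(2+\|z\|/R)\delta$. Lemma 2 at $z'$ gives

$$\sum_{i\in I\setminus I^*}w_i\le K_1\delta,\qquad K_1:=R(2+\|z\|/R)^2/(ar).$$

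Our path is thus an $I^*$-path with perturbation at most $\pi+K_1\delta$. The induction hypothesis, with radius $(1+K_1)R$, bounds the rest of the work by a constant times $\delta$.

*Case 2: $I^*=I$.* Now $M=C_I$, so the normals of all cuts of positive depth are orthogonal to $M$. Projecting onto $M^\perp$ preserves the cuts and the work, and does not increase $\pi$. We may therefore assume that the path lies in $M^\perp$, and then $d(x^0,C_I)=\|x^0\|$.

Divide the path into consecutive blocks. A block which starts at a point of norm $\rho$ ends with the first step after which *every* $i\in I$ has done work at least $\rho$ within the block. Such a block is *complete*. The last block may be incomplete. For a given block, let $\rho'$ be its final norm and $\pi'$ its perturbation. Note that $\rho+\pi'\le\|x^0\|+\pi\le R$.

Before the last step of any block, some index $i$ has done work at most $\rho$. In that step it adds at most $2(\rho+\pi')$. Move its terms into the perturbation, and apply the induction hypothesis to $I\setminus\{i\}$ with radius $4R$. We obtain a constant $K_2$ such that

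$$\text{the work of each block is at most }K_2(\rho+\pi').\tag{3.3}$$

Next we claim that there is a $\theta\in(0,1)$, independent of the path, such that every complete block satisfies

$$\pi'\ge\theta\rho\quad\text{or}\quad\rho'\le(1-\theta)\rho.\tag{3.4}$$

If not, (3.3) and compactness give a sequence of complete blocks to which Lemma 3 applies, with a unit vector $p\in M^\perp$. Every index does work at least $\rho$, so $I\subset I(p)$. This means $p\in M$, which is absurd.

Since always $\rho'\le\rho+\pi'$, either alternative in (3.4) yields $\theta\rho\le\rho-\rho'+2\pi'$. The initial norms of the complete blocks therefore sum to at most $(\|x^0\|+2\pi)/\theta$. That of an incomplete block is at most $\|x^0\|+\pi$. Summing (3.3) finishes the induction. ∎

The last lemma is the tool for constructing bad runs. Call a nonempty closed convex set $Q$ *accessible* if, from any point $x$, at any stage $k$, and for any $\varepsilon>0$, there is a finite piece of a run which ends within $\varepsilon$ of $P_Qx$ and stays within $d(x,Q)+\varepsilon$ of $P_Qx$.

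Projections are nonexpansive, so errors merely add up when such pieces are joined. Hence *a run can follow any finite or infinite succession of projections onto accessible sets with arbitrarily small total error.*

LEMMA 5. *The following sets are accessible.*

(a) *Each halfspace $H$ containing some $C_i$. The piece of run can be kept within $\varepsilon$ of the segment $[x,P_Hx]$, with the other sets doing work at most $\varepsilon$.*

(b) *Each finite intersection of such halfspaces, in particular $L_J$ for critical $J$.*

(c) *Each set $Q=\{z\in L_J:\langle v,z\rangle\le b\}$ which contains $C_J$, where $J$ is critical and $0\ne v\in L_J$.*

PROOF. (a) Let $u$ be the outer unit normal of $H$, and put $\eta:=\varepsilon/3$. As long as $d(x^k,H)>\eta$, use the cut $(u,d(x^k,H)/2)$ for $C_i$. For the other violated sets use cuts so shallow that their total work is below $\eta$.

The work done by $C_i$ never exceeds $d(x,H)+\eta$, so the process stops by (2.4). At that moment this work is at least $d(x,H)-2\eta$. This proves (a), with no use of smoothness.

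(b) Let $x^*$ be the projection of $x$ onto the intersection. Then $x=x^*+\sum_{j=1}^r\gamma_ju_j$, where $\gamma_j\ge0$ and the $u_j$ are outer unit normals of halfspaces having $x^*$ on their boundary. Given any point $z=x^*+\sum_j\gamma_ju_j\neq x^*$ with nonnegative coefficients, choose $j$ so that

$$\gamma_j\langle u_j,z-x^*\rangle\ge\|z-x^*\|^2/r.\tag{3.5}$$

Put $s:=\min\{\gamma_j,\langle u_j,z-x^*\rangle\}$. Replace $z$ by $z-su_j$ and $\gamma_j$ by $\gamma_j-s$, and repeat.

Each step is the projection onto a halfspace containing the $j$th one, so $\|z-x^*\|$ does not increase. The numbers $s$ have a finite sum, and both factors on the left of (3.5) are bounded. Hence $z$ reaches $x^*$ or tends to it. Start from $z=x$, and follow sufficiently many steps by means of (a).

(c) It suffices to approximate $P_Qx$ by projections of $x$ onto sets of type (b). The support function of $C_J$ is the closure of the infimal convolution of the $\sigma_i$, $i\in J$ [14, Cor. 16.4.1]. Thus $(v,b)$ is a limit of sums $\sum_{i\in J}(v_i,b_i)$ with $\sigma_i(v_i)\le b_i$. The point $P_Qx$ depends continuously on $(v,b)$ as long as $v\notin L_J^\perp$. So we may assume that $(v,b)$ is itself such a sum, now with merely $v\notin L_J^\perp$.

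With $\mu_i$ from Lemma 1 and $\tau>0$, define

$$Q_\tau:=\{z:\langle\tau\mu_i\nu_i+v_i,z\rangle\le b_i,\ i\in J\}.$$

The $i$th inequality holds on $C_i$, so $Q_\tau$ is of type (b).

Suppose points $z_\tau\in Q_\tau$ cluster at $z$ as $\tau\to\infty$. Dividing the inequalities by $\tau$ gives $z\in L_J$, and adding them gives $\langle v,z\rangle\le b$. Hence $z\in Q$.

Conversely, let $z\in L_J$ and $\langle v,z\rangle<b$. The numbers $b_i-\langle v_i,z\rangle$ have a positive sum. By Lemma 1, the range of the map $y\mapsto(\mu_i\langle\nu_i,y\rangle)_{i\in J}$ consists of all vectors with sum zero. So some $y$ satisfies $\mu_i\langle\nu_i,y\rangle<b_i-\langle v_i,z\rangle$ for all $i\in J$, and then $z+y/\tau\in Q_\tau$ for large $\tau$. Such points $z$ are dense in $Q$.

Together these two facts give $P_{Q_\tau}x\to P_Qx$. ∎

PROOF OF THEOREM 1. Lemma 4 shows that (a) implies (b). Clearly (b) implies (c). It also implies (d), because $s_{ik}=\lambda_{ik}\alpha_{ik}\beta_{ik}d(x^k,C_i)$.

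Now let $J$ be bent. We construct a run which violates both (c) and (d). Choose $j\in J$, $p\in L_J\setminus C_j$, and a unit vector $v$ with $\delta:=\langle v,p\rangle-\sigma_j(v)>0$. For $0<\varepsilon\le1/2$ the halfspace

$$H(\varepsilon):=\{z:\langle\nu_j+\varepsilon v,z\rangle\le\varepsilon\sigma_j(v)\}$$

contains $C_j$. For $z\in L_J\cap B(p,\delta/2)$ we have

$$P_{H(\varepsilon)}z=z-\varepsilon\bigl(\langle v,z\rangle-\sigma_j(v)\bigr)\frac{\nu_j+\varepsilon v}{\|\nu_j+\varepsilon v\|^2}.$$

Since $\nu_j\perp L_J$, it follows that

$$\|P_{H(\varepsilon)}z-z\|\ge\delta\varepsilon/3,\qquad\|P_{L_J}P_{H(\varepsilon)}z-z\|\le6\delta\varepsilon^2.\tag{3.6}$$

Take $\varepsilon_l>0$ with $\sum\varepsilon_l=\infty$ and $\sum\varepsilon_l^2\le1/16$, and start at $x^0=z^0=p$. Suppose the run has arrived within $\delta\varepsilon_l^2$ of a point $z^l\in L_J\cap B(p,\delta/2)$.

By Lemma 5(a), continue it to a point $y$ within $2\delta\varepsilon_l^2$ of $P_{H(\varepsilon_l)}z^l$, the sets other than $C_j$ doing work at most $\delta\varepsilon_l^2$. By Lemma 5(b), continue to within $\delta\varepsilon_{l+1}^2$ of $z^{l+1}:=P_{L_J}y$.

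From (3.6) we get $\|z^{l+1}-z^l\|\le8\delta\varepsilon_l^2$. So the $z^l$ remain in $B(p,\delta/2)$, and converge to a cluster point of the run outside $C_j$. On the way to $y$, both the distance travelled and the work of $C_j$ are at least $\delta\varepsilon_l/3-4\delta\varepsilon_l^2$. Hence the run has infinite length, and $\sum_ks_{jk}=\infty$. As $d(x^k,C_j)\le\|x^0\|$, we also have $\sum_k\lambda_{jk}\alpha_{jk}\beta_{jk}=\infty$. ∎

COROLLARY 1. (*Rate*). *Suppose every critical set is straight. For each $R>0$ there are $K$ and $q<1$, depending only on $R$, $a$ and the sets, with the following property. If $\|x^0\|\le R$, and $0=k_0<k_1<\cdots$ satisfy*

$$\sum_{k_l\le k<k_{l+1}}\lambda_{ik}\alpha_{ik}\beta_{ik}\ge1\quad\text{for all }i,l,$$

*then the run converges to some $x^*\in C$, and $\|x^k-x^*\|\le Kq^l\,d(x^0,C)$ for $k\ge k_l$.*

PROOF. We first recall a standard error bound; compare [3], [9]. Take $M$, $z$, $r$ as in Case 1 of Lemma 4, with $I=\{1,\dots,m\}$; if $I^*=I$, take $z=0$ and $r=1$. Let $\|x\|\le R$ and $\Delta(x):=\max_id(x,C_i)$.

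The subspace $M$ is the intersection of the halfspaces $\langle\nu_i,\cdot\rangle\le0$, $i\in I^*$. Hence Hoffman's bound [11] gives $d(x,M)\le\kappa\Delta(x)$ for a constant $\kappa$. With $\delta:=(1+\kappa)\Delta(x)$, the point $(rP_Mx+\delta z)/(r+\delta)$ belongs to $C$. Therefore $d(x,C)\le K'\Delta(x)$ for some $K'\ge1$.

Let $W_l$ be the total work from stage $k_l$ on. Lemma 4 gives $W_l\le KK'\Delta(x^{k_l})$, where we may take $K\ge1$. For $k_l\le k<k_{l+1}$ we have $d(x^k,C_i)\ge d(x^{k_l},C_i)-(W_l-W_{l+1})$. The hypothesis then yields $2(W_l-W_{l+1})\ge\Delta(x^{k_l})$. Hence $W_{l+1}\le qW_l$ with $q:=1-1/(2KK')$. Finally, $\|x^k-x^*\|\le W_l$ for $k\ge k_l$, and $x^*\in C$ by Theorem 1(d). ∎

REMARK. Take cyclic control or equal weights, $\alpha_{ik}=1$, and $\beta_{ik}\ge\beta$. Under condition (a), accuracy $\varepsilon$ is reached in $O(\beta^{-1}\log(1/\varepsilon))$ steps. The usual argument with squared distances, based on [8, (3.6)], gives $\beta^{-2}$ in place of $\beta^{-1}$. A single halfspace shows that $\beta^{-1}$ cannot be improved.

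## 4. Convergence.

A bent set permits infinite length, but does not always permit divergence. Let $Z$ be the union of the subspaces $L_J$ over all bent $J$. By a *continuum* we mean a compact connected set with more than one point. A set is *strictly convex* if its boundary contains no segment.

THEOREM 2. (*Cluster sets*).

(a) *The cluster set of a divergent run is a continuum contained in $Z$. All its points have the same norm, and the same projection onto $\operatorname{span}C$.*

(b) *If $\dim C_J<n-|J|$ for some critical $J$, then some run diverges.*

(c) *If each $C_i$ is strictly convex or a halfspace, then the cluster sets of divergent runs are precisely the continua contained in the sets $\{x\in Z:\|x\|=\rho\}$, $\rho>0$.*

PROOF. (a) Let $\Omega$ be the cluster set. By Lemma 2, $\|x^k-z\|$ converges for each $z\in C$, and

$$\sum_{k,i}s_{ik}\langle u_{ik},x^k\rangle<\infty.\tag{4.1}$$

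Thus $\|x^k\|$ tends to some $\rho>0$, and $\langle x^k,z\rangle$ converges for each $z\in C$. By (4.1) the steps tend to zero. A bounded sequence with this property has a connected cluster set (Ostrowski's theorem; see [5, Cor. 2.7]). So far the argument is that of [5]. It remains to prove that $\Omega\subset Z$.

Let $p\in\Omega\setminus Z$. Then all critical subsets of $I(p)$ are straight. There are $\varepsilon,\eta>0$ such that

$$\langle u,x\rangle\ge\eta\tag{4.2}$$

for every cut $(u,t)$ with $t>0$ of a set $C_i$, $i\notin I(p)$, at a point $x\in B(p,\varepsilon)$. Indeed, suppose such cuts of one $C_i$ had $x_q\to p$ and $\langle u_q,x_q\rangle\to0$. Then (2.1) and (2.5) would give $u_q\to\nu_i$, and so $i\in I(p)$.

Decrease $\varepsilon$ so that $\Omega\not\subset B(p,\varepsilon)$. Choose $k_q\to\infty$ with $x^{k_q}\to p$, and consider the piece of the run from stage $k_q$ to its first exit from $B(p,\varepsilon)$. By (4.1) and (4.2), these pieces are $I(p)$-paths whose perturbations tend to zero. Their work is bounded by Lemma 4. Their initial and final norms tend to $\rho$. Lemma 3 now says that their diameters tend to zero. This is impossible, since they leave the ball.

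(b) By Lemma 1, $L_J$ contains a plane orthogonal to $C_J$. In orthonormal coordinates of that plane put $v(\varphi):=(\sin\varphi,-\cos\varphi)$. By Lemma 5(c) the sets

$$Q(\varphi):=\{z\in L_J:\langle v(\varphi),z\rangle\le0\}$$

are accessible. For $r>0$ and $0\le\psi<\pi/2$,

$$P_{Q(\varphi+\psi)}\bigl(r\cos\varphi,\,r\sin\varphi\bigr)=r\cos\psi\,\bigl(\cos(\varphi+\psi),\,\sin(\varphi+\psi)\bigr).\tag{4.3}$$

Turn successively through the angles $1,1/2,1/3,\dots$, as in [5, Ex. 2.10]. Since $\prod_l\cos(1/l)>0$, the resulting points cluster on a whole circle. A run following them with small total error diverges.

(c) Let $\Omega$ be a continuum in $Z$ on the sphere of radius $\rho$. In view of (a), it suffices to find a run with cluster set $\Omega$. Every bent $J$ has a strictly convex member, so $C_J=\{0\}$. Hence all halfspaces of $L_J$ which contain $0$ are accessible.

Call two points of $\Omega$ *$\varepsilon$-linked* if they lie in a common $L_J$, with $J$ bent, and are less than $\varepsilon$ apart. There are finitely many $L_J$, and they are closed. So each point of $\Omega$ is $\varepsilon$-linked to all sufficiently near points of $\Omega$. By connectedness, any two points of $\Omega$ are joined by a finite $\varepsilon$-linked chain.

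Passing through finer and finer nets of $\Omega$, we obtain a sequence $p_l\in\Omega$ with cluster set $\Omega$ such that $\|p_{l+1}-p_l\|\to0$. Moreover, $p_l$ and $p_{l+1}$ lie in a common subspace $L_l$ among these $L_J$.

Let $r_l$ decrease strictly to 1, and put $\delta_l:=\rho(r_l-r_{l+1})$. Start the run at $r_lp_l$ for some large $l$. Suppose it has reached a point $x$ with $\|x-r_lp_l\|<\delta_l$. Then $x':=P_{L_l}x$ satisfies the same inequality, so $\|x'\|>r_{l+1}\rho$. The angle $\psi$ between $x'$ and $p_{l+1}$ tends to zero as $l\to\infty$.

Turn $x'$ onto the ray through $p_{l+1}$ by $N$ projections of the form (4.3) within $L_l$. This multiplies its norm by $\cos^N(\psi/N)$, so for large $N$ the norm still exceeds $r_{l+1}\rho$. A final projection onto $\{z\in L_l:\langle p_{l+1},z\rangle\le r_{l+1}\rho^2\}$ gives exactly $r_{l+1}p_{l+1}$.

Let the run follow these projections, beginning with $P_{L_l}$, with total error less than $\delta_{l+1}$, and repeat. The $l$th portion of the run stays within $o(1)$ of $p_l$. Its cluster set is therefore $\Omega$. ∎

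COROLLARY 2. (*Helly-type criteria*). *Let $n\ge2$, and let each $C_i$ be strictly convex or a halfspace. Let $h$ be the least size of a critical set with a strictly convex member, and $h=\infty$ if there is none. Then:*

(i) *all runs have finite length if and only if $h\ge n+1$;*

(ii) *all runs converge if and only if $h\ge n$;*

(iii) *if $h<n$, the largest topological dimension of a cluster set is $n-h$.*

PROOF. A critical $J$ with a strictly convex member has $C_J=\{0\}$ and $\dim L_J=n+1-|J|$. It is therefore bent exactly when $|J|\le n$. All other critical sets are straight, so (i) follows from Theorem 1.

For bent $J$, the set $\{x\in L_J:\|x\|=\rho\}$ is a sphere of dimension $n-|J|$. It consists of two points if $|J|=n$, and is a continuum if $|J|<n$. Apply Theorem 2(c). ∎

If all sets are strictly convex, $h$ is simply the least number of them without a common interior point. This gives the last two lines of the table in Section 1. In the location problem mentioned there, Lemma 1 shows that $h$ is the least number of stations whose convex hull contains the unknown point.

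REMARK. For completeness we verify the first line of the table, where all weights and all $\alpha_{ik}\in[0,2]$ are admitted. If $\operatorname{int}C\ne\emptyset$, Raik's theorem applies. Otherwise take a critical $J$ and start outside $L_J$. As in Motzkin and Schoenberg [12], always reflect in a hyperplane $\nu_i^\perp$, $i\in J$, for which $\langle\nu_i,x^k\rangle$ is largest. The distance to $L_J$ is preserved, and so the step lengths stay away from zero.

Strict convexity is not needed when there are only two sets, or more generally in the following case.

COROLLARY 3. *Suppose every $m-1$ of the sets share an interior point, as is automatic for $m=2$. Then all runs converge if and only if $\dim C\ge n-m$.*

PROOF. If $\operatorname{int}C\ne\emptyset$, both statements hold. Otherwise $J=\{1,\dots,m\}$ is the only critical set, and Theorem 2(b) gives necessity. If $\dim C\ge n-m$, then $\operatorname{span}C$ has codimension at most one in $L_J$. At most two points of $L_J$ have a given norm and a given projection onto $\operatorname{span}C$. So Theorem 2(a) excludes divergence. ∎

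## 5. Two counterexamples.

The assumption on weights and relaxation remains in force. The first example shows that smoothness cannot be omitted.

EXAMPLE 1. (*Corners*). *There are six closed convex cones in $\mathbb R^5$, every five of which share an interior point, on which some run diverges.*

Let $e_1,\dots,e_4$ be a basis of $\mathbb R^4$, and put $e_5:=-e_1-e_2$ and $e_6:=-e_3-e_4$. The points $\xi_0:=0$, $\xi_i:=\xi_{i-1}+e_i$ are the vertices of a closed hexagon. Take all four basis vectors close to one unit vector. Then

$$\sum_{i\in\{1,2,5\}}\langle e_i,\xi_i\rangle<0,\qquad\sum_{i\in\{3,4,6\}}\langle e_i,\xi_{i-1}\rangle>0,\tag{5.1}$$

because these sums are close to $1+2-4$ and $2+3-4$.

For large $\rho$, lift the hexagon to a sphere in $\mathbb R^5$ by $\gamma(\xi):=(\xi,\sqrt{\rho^2-\|\xi\|^2})$. Over the $i$th edge the lifted curve has the tangent

$$v_i(\xi):=\bigl(e_i,\,-\langle e_i,\xi\rangle/\sqrt{\rho^2-\|\xi\|^2}\bigr),$$

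which is orthogonal to $\gamma(\xi)$. Define

$$C_i:=\{z:\langle v_i(\xi),z\rangle\ge0\text{ for all }\xi\in[\xi_{i-1},\xi_i]\}.$$

For fixed $p\in\mathbb R^4$ we have $\langle v_i(\xi),(p,\rho)\rangle\to\langle e_i,p-\xi\rangle$ as $\rho\to\infty$, uniformly on the edge.

Omit one of the indices 3, 4, 6. The only relation among the other five vectors $e_i$ is $e_1+e_2+e_5=0$. By (5.1), some $p$ satisfies $\langle e_i,p\rangle>\langle e_i,\xi_i\rangle$ for these five indices. For large $\rho$, the point $(p,\rho)$ is interior to the five cones. If one of 1, 2, 5 is omitted, we similarly find $p$ with $\langle e_i,p\rangle<\langle e_i,\xi_{i-1}\rangle$, and use $-(p,\rho)$. Fix $\rho$ large enough for all six cases.

Let $\xi$ and $\xi'=\xi+\varepsilon e_i$, with $\varepsilon>0$, lie on the $i$th edge. Then $\gamma(\xi)=\gamma(\xi')-\varepsilon v_i(\xi')+O(\varepsilon^2)$. Hence the projection of $\gamma(\xi)$ onto the halfspace $\{z:\langle v_i(\xi'),z\rangle\ge0\}\supset C_i$ is $\gamma(\xi')+O(\varepsilon^2)$. Go around the hexagon infinitely often, with steps $\varepsilon_l$ such that $\sum\varepsilon_l^2$ is small. By Lemma 5(a), some run follows the lifted points with small error. It diverges. ∎

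The condition in Theorem 1(a) is unaffected by invertible linear maps. For general smooth sets, no criterion for *convergence* can have this property.

EXAMPLE 2. (*Cylinders*). Let $e,e',f,f'$ be unit vectors in $\mathbb R^4$, mutually orthogonal except that $\langle f,f'\rangle=\kappa\in(-1,1)$. Consider the four sets

$$C_\pm:=\{z:\langle e,z\rangle^2+(\langle f,z\rangle\mp1)^2\le1\},\qquad C'_\pm:=\{z:\langle e',z\rangle^2+(\langle f',z\rangle\mp1)^2\le1\}.$$

*These families are linearly equivalent for all $\kappa$, but all runs converge if and only if $\kappa=0$.*

The equivalence is clear from the definition. If $\kappa=0$, a run splits into two planar runs, each for two tangent discs (rescale the weights, keeping the products $\lambda_{ik}\alpha_{ik}$). Both converge by Corollary 3.

Let $\kappa\ne0$. Define the skew-symmetric map $Az:=\langle e,z\rangle f-\langle f,z\rangle e$, and define $A'$ likewise. Then

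$$(AA'-A'A)z=\kappa\bigl(\langle e,z\rangle e'-\langle e',z\rangle e\bigr).\tag{5.2}$$

This commutator generates rotations of $E:=\operatorname{span}\{e,e'\}$. Being the intersection of the four tangent halfspaces at $0$, the plane $E$ is accessible.

For $\varepsilon=1/N$, with an integer $N\ge300$, put

$$T_\pm x:=x\pm\varepsilon^2Ax-300\varepsilon^4e,$$

and define $T'_\pm$ likewise. Suppose that $p:=\langle e,x\rangle\in[1/2,2]$, and that $q:=\langle f,x\rangle$ satisfies $|q|\le9\varepsilon$. Then $x-T_\pm x=\varepsilon^2v$, where $v=\mp pf+(\pm q+300\varepsilon^2)e$, and

$$\sup_{z\in C_\pm}\langle v,z\rangle=\|v\|-p\le\frac{(10\varepsilon)^2}{2p}\le\varepsilon^2\bigl(300p-\|v\|^2\bigr)=\langle v,T_\pm x\rangle.$$

So $T_\pm x$ is the projection of $x$ onto a halfspace containing $C_\pm$.

Start from $z\in E\cap B(e+e',1/4)$, and apply $T'_-,T_-,T'_+,T_+$ in this order, $N$ times each. All points stay within $9\varepsilon$ of $z$, so the preceding paragraph applies at every step. The result is

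$$\exp(\varepsilon A)\exp(\varepsilon A')\exp(-\varepsilon A)\exp(-\varepsilon A')z+O(\varepsilon^3)=z+\varepsilon^2(AA'-A'A)z+O(\varepsilon^3).$$

Now project onto $E$. By (5.2), $z$ has been rotated through the angle $\kappa\varepsilon^2$, up to an error $O(\varepsilon^3)$. Interchanging the two pairs of cylinders reverses the rotation.

Choose $\varepsilon_l=1/N_l$ with $\sum\varepsilon_l^2=\infty$ and $\sum\varepsilon_l^3$ small. Starting from $e+e'$, reverse direction whenever the accumulated angle passes $\pm1/10$. The point stays in $B(e+e',1/4)$ and swings back and forth forever. By Lemma 5, some run follows it with small error, and diverges. ∎

## 6. Concluding remarks.

Flåm and Zowe [8] use interior points in two ways. A point interior to all the sets lets them drop the threshold on the weights. A separate interior point for each set drives their interior point algorithm, which needs a lower bound on the accuracy of a line search. For smooth strictly convex sets, Corollary 2 shows what happens between these two hypotheses when that bound is dropped: it all depends on how many sets at a time share an interior point.

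Theorem 1 contains the Slater case, for smooth sets, and the case of halfspaces. Under the smoothness assumption it is the widest possible common extension of the two. On these problems weight, relaxation and quality are interchangeable in Theorem 1(d) and Corollary 1, since only their product enters.

Two questions are left open. For smooth sets outside the scope of Corollaries 2 and 3, Theorem 2 gives a necessary condition and a sufficient condition for convergence, but they do not meet. By Example 2, a full answer must involve angles. For sets with corners we have no criterion even for finite length, and Example 1 shows that counting the sets which share an interior point no longer gives the same answer.
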